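\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,caption,booktabs,tabularx}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep}

\newtheoremstyle{named}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{\newline}%
{\thmname{#1}\thmnumber{ #2}\thmnote{ (#3)}}
\theoremstyle{named}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dst}{d_{\rm St}}
\newcommand{\HH}{\mathcal{H}_{a,b}}
\newcommand{\TT}{\mathcal{T}}

\begin{document}
\title{A short proof of the inversion theorem for resampling-induced spectral distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Lam, Li, Yu, Li and Lin proved that the population spectrum of a high-dimensional Gaussian particle ensemble can be recovered, with an error budget, from the importance weights and the spectrum observed after resampling. This paper gives a short proof of that theorem and of the forward spectral law on which it rests, with no added hypothesis and with the same budget. First, one generating-function computation gives the offspring-count law for both resampling schemes. Second, one Schur-complement estimate, applied to rows and to columns, gives three scalar relations that reduce by substitution to the forward law. Third, the resulting formula is a product, and cancelling a factor gives both the convergence of the plug-in and the positivity of the condition number. The proof quotes no limit theorem for random matrices. It needs no asymptotic freeness, no truncation, no concentration inequality for resolvent traces and no stability analysis of a fixed-point equation.
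\end{abstract}

\section{Introduction}\label{sec:intro}

A resampling step moves no particle, yet in high dimensions it deforms the whole spectrum of the ensemble covariance. When the dimension $d$ and the ensemble size $N$ grow with $d/N\to c$, a population spectrum $H$ and an offspring-count law $\nu$ produce the observed spectrum \cite{SL}
\[
\mu=H\boxtimes\TT_c(\nu).
\]
The main result of Song et al.\ \cite{S} is that the deformation can be undone: a regularized minimum-distance estimator recovers $H$ and obeys an error budget at every fixed resolution. This is their Theorem~4. It draws its hypotheses from their forward law (Theorem~3 and Corollary~1) and their plug-in lemma (Lemma~4), and the positivity of its constant from their Theorem~6. We prove the entire chain, importing no lemma from \cite{S} or \cite{SL}.

The proof is organized around one change of variable. Let $\phi_\mu(s)=\int sx(1+sx)^{-1}\mu(dx)$ for $s>0$, and let $\chi_\mu$ be the inverse function. The forward law then reads
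\begin{equation}\label{eq:key}
\chi_\mu(y)=\frac{\chi_H(y)\,\chi_\nu(cy)}{cy}.
\end{equation}
Each factor is visible in the finite matrix. Fix $s$, and let $y$ be the value of $\phi$ at $s$ for the observed spectrum. Deleting a row gives $y\approx\phi_H(u)$ and deleting a column gives $cy\approx\phi_\nu(v)$, where $u$ and $v$ are weighted resolvent traces with $uv\approx csy$. Eliminating $u$ and $v$ gives \eqref{eq:key}. Since the two traces are eliminated, they can be left random. Since \eqref{eq:key} is a product, it can be solved for $\chi_H$ as easily as for $\chi_\mu$, which settles the inverse problem.

\subsection{Prior work and what can be removed}

\emph{The resampling theorems.} In \cite{SL} the forward law is obtained from the weighted Marchenko--Pastur theorem \cite{MP,SB} and the asymptotic freeness of orthogonally invariant matrices, after truncation of the counts. In \cite{S} it is carried over to random weights by conditioning on a good event and truncating again. The count law is derived there from the Efron--Stein and Le Cam inequalities, and its second moment from factorial moments up to order four. The related effect of the bootstrap on sample spectra is studied in \cite{EKP}.

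\emph{Separable covariance matrices.} For deterministic counts the limit is classical \cite{Z,EK09}. Its real-axis and product forms are also known \cite{TV,BJW}; $1-\phi_\mu$ is the $\eta$-transform of \cite{TV}. Two proofs are close to ours. Hachem, Loubaton and Najim \cite{HLN}, following Girko, analyze the diagonals of both resolvents, as we do. They assume a bounded variance profile and solve the limiting system by contraction. Hachem, Khorunzhiy, Loubaton, Najim and Pastur \cite{HKLNP} use the same reduction to diagonal covariance and the same real parameter. They assume bounded diagonals and combine Gaussian integration by parts, the Poincar\'e--Nash inequality and a comparison with a deterministic fixed point. Yaskov's short proof \cite{Y} concerns the standard Marchenko--Pastur law and includes a martingale concentration step. A concise proof for weighted matrices under stronger hypotheses is announced in \cite{O}; we have not been able to compare it in detail with ours.

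\emph{Recovering a population spectrum.} Consistent estimators obtained by fitting the forward law appear in \cite{EK08,LW}, and free deconvolution by subordination is developed in \cite{ATV}. Two ingredients of our inversion are already in \cite{S} and are kept: division of $S$-transforms, and the usual comparison of a Tikhonov minimizer with the truth.

The argument here is shorter in three places (Table~\ref{tab:compare}).

\begin{enumerate}[leftmargin=*]
\item \textbf{One count computation.} Both schemes add a multinomial vector to a vector fixed by the weights. Its generating function gives the bias and the variance at once, with no case distinction.
\item \textbf{One matrix estimate.} The error in the Schur complement is bounded by a Frobenius norm, which can be averaged over unbounded random counts. The limiting relations are then solved by substitution.
\item \textbf{One cancellation lemma.} Continuity of the forward map, continuity of its inverse and uniform convergence of the plug-in are special cases of a single consequence of the product formula.
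\end{enumerate}

\begin{center}
\captionof{table}{The ingredients of the two proofs.}\label{tab:compare}
\small
\begin{tabularx}{\linewidth}{@{}lXp{0.27\linewidth}@{}}
\toprule
Step & In \cite{S,SL} & Here\\
\midrule
Count law & Efron--Stein, Le Cam, three cases, fourth-order factorial moments & generating function (Lemma~\ref{lem:count})\\
Matrix limit & weighted Marchenko--Pastur theorem, asymptotic freeness & Schur complement (Lemma~\ref{lem:schur})\\
Unbounded counts & good event, truncation, double limit & no separate step\\
Inversion & fixed-point stability, continuity theorem for $\boxtimes$, $S$-transform division & cancellation (Lemma~\ref{lem:cancel})\\
\bottomrule
\end{tabularx}
\end{center}

Section~\ref{sec:forward} treats the forward problem and Section~\ref{sec:inverse} the inversion. The complete proofs are in Sections S-A to S-E, after the references.

\section{The forward problem and the product formula}\label{sec:forward}

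\subsection{Notation}

\textbf{Ensemble.} The particles are the columns of $X\in\mathbb{R}^{d\times N}$, and $c_N=d/N$. The weights $w_j\ge0$ sum to one, and $\lambda_j=Nw_j$. The offspring counts $n_j$ sum to $N$, with $D_N=\operatorname{diag}(n)$ and $\nu_N=\frac1N\sum_j\delta_{n_j}$. The resampled matrices are
\[
S_r^u=\tfrac1N XD_NX^\top,\qquad S_r^c=S_r^u-\hat m_r\hat m_r^\top\succeq0,\qquad \hat m_r=\tfrac1N Xn .
\]
We write $\mu_A$ for the empirical eigenvalue distribution of $A$, and $\|A\|_F$ for its Frobenius norm.

\textbf{Transforms and metrics.} A \emph{law} is a probability measure on $[0,\infty)$. Put
\[
m_\mu(z)=\int\frac{\mu(dx)}{x-z},\qquad
\phi_\mu(s)=\int\frac{sx}{1+sx}\,\mu(dx),
\]
so that $m_\mu(-1/s)=s(1-\phi_\mu(s))$. If $\mu\ne\delta_0$, then $\phi_\mu$ is real-analytic with positive derivative and maps $(0,\infty)$ onto $(0,1-\mu(\{0\}))$. Its inverse $\chi_\mu$ is therefore real-analytic too. We set $\chi_\mu(y)=\infty$ for $y\ge1-\mu(\{0\})$. For fixed $h,\xi_{\rm hi}>0$,
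\[
\dst(\mu,\mu')=\sup_{0\le\xi\le\xi_{\rm hi}}|m_\mu(\xi+ih)-m_{\mu'}(\xi+ih)| .
\]
The class $\HH$ consists of the laws on $[a,b]$, where $0<a<b<\infty$. It is weakly compact, and the Wasserstein distance $W_1$ metrizes weak convergence on it.

\textbf{The two operations.} The $S$-transform of $\mu$ at $-y$ is $\frac{1-y}{y}\chi_\mu(y)$. We use the analytic definition of $\boxtimes$: for laws $G,T\ne\delta_0$, the law $G\boxtimes T\neq\delta_0$ is the one whose $S$-transform is the product of those of $G$ and $T$ for small $y>0$ (\cite[Corollary~6.6]{BV}; see also \cite[Lemma~3]{HM}). Also $\delta_0\boxtimes T=\delta_0$. As in \cite{S}, $\TT_c(\nu)$ is the law whose Stieltjes transform satisfies
\begin{equation}\label{eq:Tdef}
z=-\frac1{m(z)}+\int\frac{t}{1+ct\,m(z)}\,\nu(dt),\qquad \operatorname{Im}z>0 .
\end{equation}

\subsection{The ensemble and the resampling schemes}

The assumptions are those of \cite{S}, with the same labels.

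\textbf{(G1)} $c_N\to c\in(0,\infty)$.
\textbf{(G2)} $\Sigma_N\succeq0$ is deterministic, $\|\Sigma_N\|_{\rm op}\le\beta$ for a constant $\beta$, and $H_N:=\mu_{\Sigma_N}\Rightarrow H$.
\textbf{(G3)} $X=\Sigma_N^{1/2}Z_N$, where $Z_N$ has independent standard Gaussian entries.
\textbf{(G4)} The pair $(w,n)$ is independent of $Z_N$.

\textbf{(W2)} In probability, $\frac1N\sum_j\delta_{\lambda_j}\Rightarrow\rho$ and $\frac1N\sum_j\lambda_j^2\to\int\lambda^2\rho(d\lambda)<\infty$. By uniform integrability, $\rho$ has mean one.

\textbf{(M)/(R)} Write $\lambda_j=k_j+f_j$, where $k_j=0$ for multinomial resampling and $k_j=\lfloor\lambda_j\rfloor$ for residual resampling. Given $w$, the vector $n-k$ is multinomial with $M=\sum_jf_j$ trials and cell probabilities $p_j$ satisfying $Mp_j=f_j$; any probability vector $p$ serves when $M=0$. We require
\[
\pi_N:=\frac1N\sum_j\delta_{(k_j,f_j)}\Rightarrow\pi\quad\text{in probability.}
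\]
In the multinomial case this is part of (W2), with $\pi=\delta_0\otimes\rho$.

We call these conditions together \emph{the resampling model}. The limiting count law and its plug-in version are
\[
\nu=\mathcal{L}\bigl(K+\mathrm{Poi}(F)\bigr),\quad (K,F)\sim\pi,
\qquad
\widehat\nu_N=\frac1N\sum_j\mathcal{L}\bigl(k_j+\mathrm{Poi}(f_j)\bigr).
\]
Both have mean one, so neither is $\delta_0$.

\subsection{Two facts about the inverse transform}

The first fact rewrites the definitions of $\boxtimes$ and $\TT_c$. The second is the usual continuity theorem for Stieltjes transforms.

\begin{lemma}[Product formulas]\label{lem:prod}
Let $G,T,\nu\ne\delta_0$ be laws, $c>0$ and $0<y<1$. Each identity
\begin{equation}\label{eq:prod}
\chi_{G\boxtimes T}(y)=\frac{1-y}{y}\,\chi_G(y)\chi_T(y),
\qquad
\chi_{\TT_c(\nu)}(y)=\frac{\chi_\nu(cy)}{c(1-y)}
\end{equation}
holds whenever its right side is finite. Hence so does \eqref{eq:key}, for $\mu=H\boxtimes\TT_c(\nu)$.
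\end{lemma}

\begin{lemma}[Convergence criteria]\label{lem:conv}
For laws $\mu_\ell$ and $\mu$ the following are equivalent: {\rm(a)} $\mu_\ell\Rightarrow\mu$; {\rm(b)} $\dst(\mu_\ell,\mu)\to0$; {\rm(c)} $\phi_{\mu_\ell}(s)\to\phi_\mu(s)$ for all small rational $s>0$. If $\mu\ne\delta_0$, they are also equivalent to {\rm(d)} $\chi_{\mu_\ell}(y)\to\chi_\mu(y)$ for all small $y>0$.
\end{lemma}

\emph{Proofs.} Section S-A.

\subsection{The count law}

\begin{lemma}[Counts under either scheme]\label{lem:count}
In the resampling model, $\nu_N\Rightarrow\nu$ and $\widehat\nu_N\Rightarrow\nu$ in probability, and $\E\|D_N\|_F=o(N)$.
\end{lemma}

\emph{Proof.} Section S-B.

\subsection{The spectral law from one resolvent estimate}

\begin{lemma}[Diagonal of the resolvent]\label{lem:schur}
Let $A=\operatorname{diag}(a_i)$ and $B$ be deterministic nonnegative diagonal matrices, let $Z$ have independent standard Gaussian entries, and let $t>0$. Put $Y=\sqrt t\,A^{1/2}ZB^{1/2}$, $Q=(I+YY^\top)^{-1}$, $\widetilde Q=(I+Y^\top Y)^{-1}$ and $u=t\tr(B\widetilde Q)$. Then, for every $i$,
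\[
\E\Bigl|Q_{ii}-\frac1{1+a_iu}\Bigr|\le3t\,a_i\|B\|_F .
\]
\end{lemma}

\emph{Proof.} Section S-C.

\medskip
The lemma applies equally to $Y^\top$. Its two applications supply the two factors in \eqref{eq:key}.

\begin{theorem}[Forward law]\label{thm:forward}
In the resampling model, $\mu_{S_r^u}$ and $\mu_{S_r^c}$ converge weakly to $H\boxtimes\TT_c(\nu)$ in probability.
\end{theorem}

\emph{Proof.} Section S-D.

\begin{remark}[The role of free probability]
The proof shows directly that every limit point $y$ of $\phi_{\mu_{S_r^u}}(s)$ solves $\chi_H(y)\chi_\nu(cy)/(cy)=s$ when $H\neq\delta_0$. The left side is strictly increasing, because $\phi_H(u)/u$ is decreasing. Both the convergence and formula \eqref{eq:key} therefore come from the matrix computation. The definitions of $\boxtimes$ and $\TT_c$ give the limit its name.
\end{remark}

\section{Inversion and the error budget}\label{sec:inverse}

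\subsection{Cancelling the distortion}

\begin{lemma}[Cancellation]\label{lem:cancel}
Let $T_\ell\Rightarrow T\ne\delta_0$ be laws and let $G_\ell,G_\ell'\in\HH$. Then
\[
\dst(G_\ell\boxtimes T_\ell,\;G'_\ell\boxtimes T)\to0
\quad\Longleftrightarrow\quad
W_1(G_\ell,G'_\ell)\to0 .
\]
\end{lemma}

With $T_\ell=T$, this says that $G\mapsto G\boxtimes T$ is injective on $\HH$ and that both it and its inverse are uniformly continuous. With $G_\ell=G'_\ell$, it controls the plug-in.

\subsection{The data error and the plug-in error}

Let $H_0\in\HH$ be the true spectrum and $T\ne\delta_0$ the distortion law. Given an observed law $\widehat\mu_N$ and an estimate $\widehat T_N\ne\delta_0$ of $T$, set
\[
\varepsilon_N=\dst(\widehat\mu_N,H_0\boxtimes T),
\qquad
\delta_N=\sup_{G\in\HH}\dst(G\boxtimes\widehat T_N,\,G\boxtimes T).
\]

\begin{corollary}[Both errors vanish]\label{cor:errors}
In the resampling model with $H=H_0$, take $T=\TT_c(\nu)$, $\widehat\mu_N=\mu_{S_r^c}$ and $\widehat T_N=\TT_{c_N}(\widehat\nu_N)$. Then $\varepsilon_N\to0$ and $\delta_N\to0$ in probability.
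\end{corollary}

\subsection{The estimator and the main theorem}

Let $R:\HH\to[0,\infty]$ be lower semicontinuous and let $\gamma_N\ge0$. (Nonnegativity of the penalty is tacit in \cite{S}, where it is used at the same step as here.) The estimator is any measurable choice of
\[
\widehat H_N\in\operatorname*{arg\,min}_{G\in\HH}\bigl\{\dst(\widehat\mu_N,G\boxtimes\widehat T_N)^2+\gamma_NR(G)\bigr\}.
\]
For $\mathcal{U}\subseteq\HH$ and a resolution $\theta>0$, the condition number is
\[
\kappa=\inf\Bigl\{\frac{\dst(G\boxtimes T,G'\boxtimes T)}{W_1(G,G')}:\ G,G'\in\mathcal{U},\ W_1(G,G')\ge\theta\Bigr\},
\qquad \inf\varnothing=\infty .
\]

\begin{theorem}[Positivity, consistency and budget]\label{thm:main}
For every law $T\ne\delta_0$, every $\mathcal{U}\subseteq\HH$ and every $\theta>0$, one has $\kappa>0$.

Suppose that $R(H_0)<\infty$ and that $\varepsilon_N,\delta_N,\gamma_N\to0$ in probability. Then $W_1(\widehat H_N,H_0)\to0$ in probability. If $\mathcal{U}$ is a neighborhood of $H_0$ in $\HH$, then $\mathbb{P}(\widehat H_N\in\mathcal{U})\to1$, and on that event
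\begin{equation}\label{eq:budget}
W_1(\widehat H_N,H_0)\le\max\Bigl\{\theta,\ \kappa^{-1}\Bigl[\delta_N+\sqrt{(\varepsilon_N+\delta_N)^2+\gamma_NR(H_0)}+\varepsilon_N\Bigr]\Bigr\}.
\end{equation}
In the resampling model the hypotheses on $\varepsilon_N$ and $\delta_N$ hold by Corollary~\ref{cor:errors}.
\end{theorem}

\emph{Proofs of Lemma~\ref{lem:cancel}, Corollary~\ref{cor:errors} and Theorem~\ref{thm:main}.} Section S-E.

\section{Limitations and conclusion}

\subsection{Boundaries of the argument}

\begin{enumerate}[leftmargin=*]
\item \textbf{Gaussian entries.} They are used to diagonalize $\Sigma_N$ and to compute the variance of one quadratic form. We make no universality claim.
\item \textbf{Weights.} Exogeneity is retained. The second-moment part of (W2) enters only through $\rho\ne\delta_0$ and $\sum_jw_j^2\to0$ in probability, so these two weaker conditions can replace it.
\item \textbf{The constant.} As in \cite{S}, the positivity of $\kappa$ comes from compactness, and no numerical lower bound is given.
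\item \textbf{Other results of \cite{S}.} The limit of the second count moment is no longer needed and is not reproved. The rejuvenation and full-cycle results concern the use of the recovered spectrum and are not revisited.
\end{enumerate}

\medskip
In the variable $\chi$, resampling multiplies the population transform by a factor computable from the weights. A Schur complement produces that factor, and dividing by it gives the inversion theorem.

\begin{thebibliography}{99}\small

\bibitem{SL} D. Song and C.-K. Lam. Spectral costs of multinomial and residual resampling in high-dimensional particle ensembles: a free-probability analysis. arXiv:2610.16680, 2026.

\bibitem{S} D. Song, C.-K. Lam, K. Li, H. Yu, X. Li and H. Lin. Certifiable inversion of resampling-induced spectral distortion in high-dimensional particle filters. arXiv:2610.23448, 2026.

\bibitem{MP} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1:457--483, 1967.

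\bibitem{SB} J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54:175--192, 1995.

\bibitem{EKP} N. El Karoui and E. Purdom. The bootstrap, covariance matrices and PCA in moderate and high-dimensions. arXiv:1608.00948, 2016.

\bibitem{Z} L. Zhang. \emph{Spectral Analysis of Large Dimensional Random Matrices}. PhD thesis, National University of Singapore, 2006.

\bibitem{EK09} N. El Karoui. Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond. \emph{Ann. Appl. Probab.} 19:2362--2405, 2009.

\bibitem{TV} A. M. Tulino and S. Verd\'u. Random matrix theory and wireless communications. \emph{Found. Trends Commun. Inf. Theory} 1:1--182, 2004.

\bibitem{BJW} Z. Burda, J. Jurkiewicz and B. Wac{\l}aw. Spectral moments of correlated Wishart matrices. \emph{Phys. Rev. E} 71:026111, 2005.

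\bibitem{HLN} W. Hachem, P. Loubaton and J. Najim. The empirical distribution of the eigenvalues of a Gram matrix with a given variance profile. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 42:649--670, 2006.

\bibitem{HKLNP} W. Hachem, O. Khorunzhiy, P. Loubaton, J. Najim and L. Pastur. A new approach for capacity analysis of large dimensional multi-antenna channels. arXiv:cs/0612076, 2006.

\bibitem{Y} P. Yaskov. A short proof of the Marchenko--Pastur theorem. arXiv:1506.04922, 2015.

\bibitem{O} B. Oriol. Asymptotic spectrum of weighted sample covariance: another proof of spectrum convergence. Preprint, 2024.

\bibitem{EK08} N. El Karoui. Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Ann. Statist.} 36:2757--2790, 2008.

\bibitem{LW} O. Ledoit and M. Wolf. Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. \emph{J. Multivariate Anal.} 139:360--384, 2015.

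\bibitem{ATV} O. Arizmendi, P. Tarrago and C. Vargas. Subordination methods for free deconvolution. arXiv:1711.08871, 2017.

\bibitem{BV} H. Bercovici and D. Voiculescu. Free convolution of measures with unbounded support. \emph{Indiana Univ. Math. J.} 42:733--773, 1993.

\bibitem{HM} U. Haagerup and S. M\"oller. The law of large numbers for the free multiplicative convolution. arXiv:1211.4457, 2012.

\end{thebibliography}

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}
\begin{center}{\Large\bfseries Supplementary material: complete proofs}\end{center}

We use two elementary principles. First, monotone functions that converge pointwise to a continuous limit converge locally uniformly. Second, a sequence converges in probability if and only if every subsequence has a further subsequence that converges almost surely to the same limit. By a diagonal argument, when proving convergence in probability we may thus treat countably many known convergences in probability as almost sure.

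\section*{S-A. Proofs of Lemmas~\ref{lem:prod} and~\ref{lem:conv} (the inverse transform)}

\emph{Lemma~\ref{lem:prod}.} For small $y$ the first identity is the definition of $\boxtimes$. For the second, let $y=\phi_{\TT_c(\nu)}(s)$ and let $z\to-1/s$ in \eqref{eq:Tdef}. The integrand stays bounded, because $m(z)\to s(1-y)>0$. Multiplying by $cm$ gives $cy=\phi_\nu(cs(1-y))$. Thus $y>0$ and $s=\chi_\nu(cy)/(c(1-y))$, which is the second identity for small $y$.

Each identity has the form $\phi(g(y))=y$, where $g$ is its right side. On the subinterval of $(0,1)$ where $g$ is finite, it is positive and real-analytic. So the identity extends to that whole interval. \hfill$\square$

\medskip
\emph{Lemma~\ref{lem:conv}.} Statement (a) implies (b) and (c), since the integrands are bounded and continuous and all the $m_{\mu_\ell}$ are $h^{-2}$-Lipschitz on $\operatorname{Im}z=h$. Conversely, under (b) or (c), the Stieltjes transform of any vague limit point of $(\mu_\ell)$ agrees with $m_\mu$ on a set that accumulates in $\mathbb{C}\setminus[0,\infty)$. It therefore agrees everywhere, so the limit point is $\mu$ and (a) holds. Finally, (c) and (d) are equivalent because $\phi_{\mu_\ell}(s)>y$ exactly when $\chi_{\mu_\ell}(y)<s$, and $\phi_\mu$ is continuous and strictly increasing. \hfill$\square$

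\section*{S-B. Proof of Lemma~\ref{lem:count} (counts)}

Fix $x\in(0,1)$, write $g_\eta=\int x^t\eta(dt)$, and put $q_j=(1-x)p_j$. The multinomial theorem gives, for $i\ne j$,
\[
\E[x^{n_j}\mid w]=x^{k_j}(1-q_j)^M,\qquad
\E[x^{n_i+n_j}\mid w]=x^{k_i+k_j}(1-q_i-q_j)^M .
\]
Since $0\le1-q_i-q_j\le(1-q_i)(1-q_j)$, the conditional covariances are nonpositive. Hence $\operatorname{Var}(g_{\nu_N}\mid w)\le1/N$. For $q\in[0,1]$ we have $1\ge e^{Mq}(1-q)^M\ge(1-q^2)^M\ge1-Mq^2$, and so
\[
0\le e^{-Mq}-(1-q)^M\le Mq^2e^{-Mq}\le q .
\]
As $\sum_jq_j\le1$, the mean $\E[g_{\nu_N}\mid w]$ lies within $1/N$ of
\[
\frac1N\sum_jx^{k_j}e^{-Mq_j}=g_{\widehat\nu_N}=\int x^ke^{-(1-x)f}\,\pi_N(dk,df),
\]
which tends to $g_\nu$ in probability. Thus both generating functions converge in probability at every rational $x\in(0,1)$. Monotonicity in $x$ and the continuity theorem for generating functions give the two weak limits.

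Finally, $\E[n_j^2\mid w]\le\lambda_j^2+\lambda_j$, so $N^{-2}\E\|D_N\|_F^2\le\E\sum_jw_j^2+1/N$. This tends to zero, since $\sum_jw_j^2$ is at most one and tends to zero in probability by (W2). \hfill$\square$

\section*{S-C. Proof of Lemma~\ref{lem:schur} (diagonal of the resolvent)}

Write the $i$th row of $Y$ as $r^\top$, where $r=\sqrt{ta_i}\,B^{1/2}z$ and $z$ is standard Gaussian. Let $Y_0$ be $Y$ without this row, and put $P=(I+Y_0^\top Y_0)^{-1}$ and $C=B^{1/2}PB^{1/2}$. The Schur complement formula gives
\[
\frac1{Q_{ii}}=1+r^\top\bigl(I-Y_0^\top(I+Y_0Y_0^\top)^{-1}Y_0\bigr)r=1+r^\top Pr=1+ta_i\,z^\top Cz .
\]
The matrix $C$ is independent of $z$ and satisfies $0\preceq C\preceq B$. Given $C$, the form $z^\top Cz$ thus has mean $\tr(BP)$ and variance $2\|C\|_F^2\le2\|B\|_F^2$. Moreover $P-\widetilde Q=Prr^\top\widetilde Q$ has rank at most one and lies between $0$ and $I$, so $|\tr(BP)-\tr(B\widetilde Q)|\le\|B\|_F$. Therefore
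\[
\E\bigl|Q_{ii}^{-1}-(1+a_iu)\bigr|\le(\sqrt2+1)\,ta_i\|B\|_F .
\]
The claim follows because $x\mapsto1/x$ is $1$-Lipschitz on $[1,\infty)$. \hfill$\square$

\section*{S-D. Proof of Theorem~\ref{thm:forward} (forward law)}

By (G4) and the orthogonal invariance of $Z_N$, we may assume $\Sigma_N=\operatorname{diag}(\sigma_i)$. Fix $s>0$ and define $Y,Q,\widetilde Q$ as in Lemma~\ref{lem:schur}, with $A=\Sigma_N$, $B=D_N$ and $t=s/N$. Then $YY^\top=sS_r^u$. Set
\[
y_N=\phi_{\mu_{S_r^u}}(s),\qquad u_N=\frac sN\tr(D_N\widetilde Q),\qquad v_N=\frac sN\tr(\Sigma_NQ).
\]
These lie in $[0,1]$, $[0,s]$ and $[0,sc_N\beta]$ respectively. Since $YY^\top$ and $Y^\top Y$ have the same nonzero eigenvalues,
\[
y_N=\frac1d\sum_i(1-Q_{ii}),\qquad c_Ny_N=\frac1N\sum_j(1-\widetilde Q_{jj}).
\]

\emph{Step 1 (rows and columns).} Condition on $n$, which by (G4) leaves $Z_N$ standard Gaussian. Apply Lemma~\ref{lem:schur} to $Y$ and to $Y^\top$, and take expectations. Using $\sum_jn_j=N$,
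\[
\frac1d\sum_i\E\Bigl|Q_{ii}-\frac1{1+\sigma_iu_N}\Bigr|\le\frac{3s\beta\,\E\|D_N\|_F}{N},
\qquad
\frac1N\sum_j\E\Bigl|\widetilde Q_{jj}-\frac1{1+n_jv_N}\Bigr|\le\frac{3s\beta\sqrt d}{N}.
\]
Both bounds tend to zero, by Lemma~\ref{lem:count} and (G1). Substituting in the expressions for $y_N$, $c_Ny_N$ and $v_N$ gives
\begin{equation}\label{eq:three}
\begin{gathered}
y_N=\phi_{H_N}(u_N)+o_p(1),\qquad c_Ny_N=\phi_{\nu_N}(v_N)+o_p(1),\\
v_N=c_Ns\int\frac{x}{1+u_Nx}\,H_N(dx)+o_p(1).
\end{gathered}
\end{equation}

\emph{Step 2 (elimination).} We may assume that, almost surely, these three errors tend to zero and $\nu_N\Rightarrow\nu$. Fix such an outcome and a limit point $(y,u,v)$ of the bounded sequence $(y_N,u_N,v_N)$. The functions of $u_N$ and $v_N$ in \eqref{eq:three} are monotone and have continuous limits on $[0,\infty)$, so
\[
y=\phi_H(u),\qquad cy=\phi_\nu(v),\qquad v=cs\int\frac{x}{1+ux}\,H(dx).
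\]
Let $\mu=H\boxtimes\TT_c(\nu)$. If $H=\delta_0$, then $y=0=\phi_\mu(s)$. Otherwise the three equations, read from right to left, give $v>0$, $y>0$ and $u>0$. Hence $u=\chi_H(y)$ and $v=\chi_\nu(cy)$, and multiplying the third equation by $u$ gives $uv=csy$. By Lemma~\ref{lem:prod},
\[
s=\frac{\chi_H(y)\chi_\nu(cy)}{cy}=\chi_\mu(y).
\]
In both cases $y=\phi_\mu(s)$. So $y_N\to\phi_\mu(s)$ in probability for every $s>0$, and Lemma~\ref{lem:conv} gives $\mu_{S_r^u}\Rightarrow\mu$ in probability.

\emph{Step 3 (centering).} The matrix $(I+sS_r^c)^{-1}-(I+sS_r^u)^{-1}$ has rank at most one and lies between $0$ and $I$. Centering therefore changes $y_N$ by at most $1/d$, and $\mu_{S_r^c}$ has the same limit. \hfill$\square$

\section*{S-E. Proofs for Section~\ref{sec:inverse} (inversion)}

\emph{Lemma~\ref{lem:cancel}.} Both sides can be tested along subsequences, so by compactness assume $G_\ell\Rightarrow G$ and $G'_\ell\Rightarrow G'$. By \eqref{eq:prod} and Lemma~\ref{lem:conv}(d), $G_\ell\boxtimes T_\ell\Rightarrow G\boxtimes T$ and $G'_\ell\boxtimes T\Rightarrow G'\boxtimes T$. The two distances in the statement thus converge to $\dst(G\boxtimes T,G'\boxtimes T)$ and $W_1(G,G')$. By Lemma~\ref{lem:conv} for constant sequences, the first limit vanishes exactly when $\chi_{G\boxtimes T}=\chi_{G'\boxtimes T}$ near zero, and the second exactly when $\chi_G=\chi_{G'}$ near zero. By \eqref{eq:prod} these are the same condition. \hfill$\square$

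\medskip
\emph{Corollary~\ref{cor:errors}.} Theorem~\ref{thm:forward} and Lemma~\ref{lem:conv}(b) give $\varepsilon_N\to0$ in probability. By Lemma~\ref{lem:count} we may assume $\widehat\nu_N\Rightarrow\nu$ almost surely. Then $\chi_{\widehat\nu_N}(c_Ny)\to\chi_\nu(cy)$ for small $y$, so $\widehat T_N\Rightarrow T$ by \eqref{eq:prod} and Lemma~\ref{lem:conv}(d). Choose $G_N$ attaining at least half the supremum that defines $\delta_N$. Lemma~\ref{lem:cancel} with $G'_N=G_N$ gives $\delta_N\to0$. \hfill$\square$

\medskip
\emph{Theorem~\ref{thm:main}.} For $\tau>0$ let
\[
\Delta_\tau=\inf\{\dst(G\boxtimes T,G'\boxtimes T):\ G,G'\in\HH,\ W_1(G,G')\ge\tau\}.
\]
Lemma~\ref{lem:cancel} with $T_\ell=T$ gives $\Delta_\tau>0$. Since $W_1\le b-a$ on $\HH$, we obtain $\kappa\ge\Delta_\theta/(b-a)>0$.

By the same lemma the criterion defining $\widehat H_N$ is lower semicontinuous on the compact set $\HH$, so a minimizer exists. Comparing its value with the value at $H_0$ gives
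\[
\dst(\widehat\mu_N,\widehat H_N\boxtimes\widehat T_N)^2\le(\varepsilon_N+\delta_N)^2+\gamma_NR(H_0).
\]
Let $e_N$ be the square bracket in \eqref{eq:budget}. The triangle inequality yields
\[
\dst(\widehat H_N\boxtimes T,\,H_0\boxtimes T)\le e_N=o_p(1).
\]
Hence $\mathbb{P}(W_1(\widehat H_N,H_0)\ge\tau)\le\mathbb{P}(e_N\ge\Delta_\tau)\to0$ for every $\tau>0$. This is consistency, and it implies $\mathbb{P}(\widehat H_N\in\mathcal{U})\to1$. On that event either $W_1(\widehat H_N,H_0)<\theta$, or the definition of $\kappa$ applies to the pair $(\widehat H_N,H_0)$ and gives $W_1(\widehat H_N,H_0)\le e_N/\kappa$. This is \eqref{eq:budget}. \hfill$\square$

\end{document}
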